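\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Exp}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\bv}{\mathsf{b}}
\newcommand{\Rv}{\mathsf{R}}
\newcommand{\mle}{\hat\theta_{\tau_n}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Asymptotic Normality and Optimal Precision in Computerized\\
Adaptive Testing with Arbitrary Response Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Fellouris and Chang designed a computerized adaptive test in which answers may be revised. Their ability estimator is asymptotically normal if the information per item converges, for example if items maximize the Fisher information and revisions are rare. We show that their estimator can fail to be normal otherwise, and we remove the condition by a one-step correction of the final score. For a test with $n$ items, the corrected estimator is strongly consistent and satisfies a Berry--Esseen bound of order $n^{-1/2}\log n$, uniformly over all item selection and revision strategies. It is asymptotically equivalent to the original estimator whenever information accrues at a steady pace. We then determine how much precision any procedure can guarantee if it must be asymptotically normal for all revision strategies. When revisions can increase the information by a factor $\rho$, the smallest possible variance inflation is exactly $1+\frac14\log\rho$ if randomization is allowed, and exactly $\rho$ if it is not.
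\end{abstract}

\noindent\textbf{MSC:} Primary 62L05; secondary 62P15, 62F12.\\
\textbf{Keywords:} Berry--Esseen bound, computerized adaptive testing, nominal response model, response revision, variance spending.

\section{Introduction}

An educational test reports an estimate of the examinee's ability $\theta$ together with a standard error, and the latter is usually interpreted through a normal approximation. In Computerized Adaptive Testing (CAT) this approximation needs justification, because each item is chosen in light of the earlier answers. Chang and Ying \cite{CY} provided one for logistic models, and Lee and Li \cite{LL} recently treated multidimensional abilities. In these works the testing program alone decides which observation is taken next.

This is no longer so when answers may be revised. Wang, Fellouris and Chang \cite{WFC15} proposed a CAT in which first answers and revisions both follow Bock's nominal response model \cite{Bock}. They proved that the maximum (partial) likelihood estimator, or MLE, is strongly consistent for all item selection and revision strategies. They also proved that it is asymptotically normal if the information per item converges in probability as the number of items, $n$, grows \cite[Theorem 4.2]{WFC15}. In particular, this holds if items maximize the Fisher information and there are $o_p(n)$ revisions. The approach was developed further in \cite{WFC17,WFC19}. To our knowledge, all normal limits obtained for this design restrict the examinee's behavior, which the testing program does not control.

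The same difficulty is familiar in other adaptive experiments, where convergence of the information is a form of the stability condition of Lai and Wei \cite{LW}. A known remedy is to give the observations predictable weights that fix the total variance in advance. This idea appears in clinical trials \cite{Fisher,CHW} and in policy evaluation \cite{LvdL,Hadad}. For linear models, Ying, Khamaru and Zhang \cite{YKZ} use weights that decrease with the accumulated information, at the cost of logarithmic factors in the variance, and Khamaru et al.\ \cite{KDLMW} give lower bounds of logarithmic order. Leiner et al.\ \cite{Leiner} offer two procedures, a reweighted one for unstable designs and a self-normalized one for designs whose variance converges. Reweighting generally costs precision. It is therefore natural to ask whether one estimator can be normal for every examinee and lose nothing for those covered by \cite{WFC15}, and how large the loss must be for the others.

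Our first contribution is such an estimator (Theorem \ref{main}). It is a non-randomized, one-step correction of the MLE. Its normal approximation has error $O(n^{-1/2}\log n)$, uniformly over all item selection and revision strategies. With information-maximizing items, its asymptotic precision is never below that of an efficient CAT without revision. Moreover, it is asymptotically equivalent to the MLE under a condition weaker than that of \cite{WFC15}, so the normality theorem of that paper follows as a special case. Some correction is necessary, since the MLE itself is not normal for all strategies (Proposition \ref{fail}).

Our second contribution is the exact price of unrestricted revision (Theorem \ref{price}). Suppose that items maximize the information, and that revising every item as often as permitted multiplies the information by $\rho$. A randomized procedure can be asymptotically normal for all revision strategies with a squared standard error at most $1+\frac14\log\rho$ times the inverse of the information actually collected. No procedure achieves a smaller factor. Without randomization the best factor is $\rho$, and our first estimator attains it. These lower bounds apply to arbitrary estimators and arbitrary data-dependent standard errors.

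In practical terms, only the final scoring changes. The items, their calibration and the rules for revision remain those of \cite{WFC15}.

Section 2 collects the properties of the response model. Section 3 describes the test and examines the MLE. Section 4 constructs and analyzes the corrected estimator, Section 5 determines the optimal precision, and Section 6 concludes.

\section{Nominal Response Model}

An item with $m\ge3$ categories is described by a vector $\bv$ of slopes $a_k$ and intercepts $c_k$, $1\le k\le m$. As in \cite{WFC15}, $\bv$ belongs to a compact set $\bB$, and the slopes of an item are never all equal. If the available categories form a set $A$, the response $X$ has distribution
\[
p_k(\theta;\bv|A)=\frac{\exp(a_k\theta+c_k)}{\sum_{h\in A}\exp(a_h\theta+c_h)},\qquad k\in A.
\]
Let $\bar a(\theta;\bv|A)$ and $J(\theta;\bv|A)$ be the mean and variance of $a_X$. We omit $A$ when $A=\{1,\dots,m\}$. The score is $a_X-\bar a$, its derivative in $\theta$ is $-J$, and $J$ is the Fisher information.

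Put $K=\max_{\bv\in\bB}\max_{k,h}|a_k-a_h|$. The score is bounded by $K$, and $J\le K^2$. The derivative $J'$ is the third central moment of $a_X$, so $|J'|\le KJ$ and
\begin{equation}\label{ratio}
J(\vartheta;\bv|A)\le e^{K|\vartheta-\theta|}J(\theta;\bv|A)\qquad\text{for all }\vartheta,\theta.
\end{equation}
The functions $J_*(\theta)=\min_{\bB}J(\theta;\cdot)$ and $J^*(\theta)=\max_{\bB}J(\theta;\cdot)$ are positive and continuous. We write $\bB^*(\theta)$ for the set of maximizers.

A revision cannot repeat an earlier answer, and an item is \emph{exhausted} after $m-1$ answers. The expected information in all remaining answers to an item is given by $H(\theta;\bv|A)=0$ if $|A|=1$, and otherwise by
\begin{equation}\label{H}
H(\theta;\bv|A)=J(\theta;\bv|A)+\sum_{k\in A}p_k(\theta;\bv|A)\,H(\theta;\bv|A\setminus\{k\}).
\end{equation}
Since $m\ge3$, some first answer leaves two categories with different slopes. Thus $H(\theta;\bv)>J(\theta;\bv)$, and
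\[
\rho(\theta):=\frac{H^*(\theta)}{J^*(\theta)}>1,\qquad\text{where}\quad H^*(\theta):=\max_{\bv\in\bB^*(\theta)}H(\theta;\bv).
\]

Throughout, $\Theta$ denotes an open interval such that
\begin{equation}\label{U}
H(\theta;\cdot)\text{ is constant on }\bB^*(\theta)\text{ for every }\theta\in\Theta.
\end{equation}
This holds if the most informative item is unique. For a finite bank whose items have distinct information functions, analyticity gives uniqueness outside a discrete set of abilities. Condition \eqref{U} is not used in Section 4.

\begin{lemma}\label{cont}
Let $\theta\in\Theta$, $\vartheta_j\to\theta$ and $\bv_j\in\bB^*(\vartheta_j)$. Then $J(\theta;\bv_j)\to J^*(\theta)$ and $H(\theta;\bv_j)\to H^*(\theta)$. Moreover, $\rho$ is continuous on $\Theta$.
\end{lemma}

\begin{proof}
By joint continuity of $J$, every limit point of $(\bv_j)$ lies in $\bB^*(\theta)$. Compactness and \eqref{U} give the two limits. They also give $H(\vartheta_j;\bv_j)\to H^*(\theta)$, so $H^*$ is continuous at $\theta$.
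\end{proof}

\section{CAT with response revision}

\subsection{Setup and modeling assumptions}

The test has $n\ge2$ items. After each response, the examinee either returns to an item that is not exhausted or moves on. Moving on after item $n$ ends the test. Let $X_t$ be the $t$th response, $i_t$ the item to which it belongs, and $A_t$ the set of categories of that item not chosen before time $t$. Let $f_t$ be the number of distinct items among the first $t$ responses, and let $\tau_i$ be the last time at which $f_t=i$. Then
\[
f_t\le t\le(m-1)f_t,\qquad n\le\tau_n\le N:=(m-1)n.
\]

The \emph{record} at time $t$ consists of the first $t$ responses and the decision taken after each. It generates the $\sigma$-algebra $\cF_t$. Hence $i_t$, $A_t$, $f_t$ and $\{t\le\tau_n\}$ are $\cF_{t-1}$-measurable. An \emph{item selection strategy} specifies $\bv_1$ and gives each $\bv_{i+1}\in\bB$ as a function of the record at time $\tau_i$. We use the model of \cite{WFC15} in the sequential form on which the martingale arguments of that paper rest:
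\[
\Pro_\theta(X_t=k\mid\cF_{t-1})=p_k(\theta;\bv_{i_t}|A_t),\qquad k\in A_t,\quad t\le\tau_n.
\]
A \emph{revision strategy} is any rule for the examinee's decisions. It may be randomized, and it may depend on the record, on $\theta$ and on $n$.

We call the strategies \emph{horizon-free} if the tests of different lengths are initial segments of one infinite test. This is the setting of the asymptotic analysis in \cite{WFC15}. We allow dependence on $n$ as well, in order to cover examinees who review their answers at the end. Almost sure statements below hold for any joint realization of the tests of different lengths.

\subsection{Problem formulation}

For $t\le\tau_n$ put
\[
s_t(\vartheta)=a_{i_t,X_t}-\bar a(\vartheta;\bv_{i_t}|A_t),\qquad J_t(\vartheta)=J(\vartheta;\bv_{i_t}|A_t),
\]
and set both to zero for $t>\tau_n$. Let $S_t(\vartheta)$ and $I_t(\vartheta)$ be their respective partial sums. An omitted argument is the true value $\theta$. Thus $S_t$ is a martingale with increments bounded by $K$ and predictable variation $I_t$.

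The MLE $\hat\theta_t$ is the root of the strictly decreasing function $S_t(\cdot)$. If there is no root, $\hat\theta_t$ is any fixed real function of the record. Item selection is \emph{information-maximizing} if $\bv_{i+1}\in\bB^*(\hat\theta_{\tau_i})$ for all $i$.

Theorem 4.2 of \cite{WFC15} states that
\begin{equation}\label{old}
\sqrt{I_{\tau_n}(\mle)}\,(\mle-\theta)\to\cN(0,1)
\end{equation}
if $I_{\tau_n}/n$ converges in probability. For information-maximizing items and $\tau_n-n=o_p(n)$, the limit of $I_{\tau_n}/n$ is $J^*(\theta)$. Our goal is a version of \eqref{old} with no condition on the strategies.

\subsection{Asymptotic analysis of the MLE}

We write $c,C$ for positive constants that depend only on $m$, $\bB$ and an upper bound for $|\theta|$. The phrase ``for large $n$'' is understood in the same uniform sense.

For predictable $h_t$, Hoeffding's lemma shows that the partial products of $\exp(\lambda h_ts_t-\lambda^2K^2h_t^2/2)$ form a supermartingale. Taking $\lambda=\pm1/(2K^2)$ and using Markov's inequality, we obtain
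\begin{equation}\label{exp}
\Big|\sum_th_ts_t\Big|\le\frac14\sum_th_t^2+4K^2\log n\qquad\text{with probability at least }1-2n^{-2}.
\end{equation}
This leads to a quantitative form of the consistency of the MLE.

\begin{lemma}\label{conc}
Let $e_t=\min\{|\hat\theta_t-\theta|,1\}$. For any item selection and revision strategy there is an event $E_n$, with $\Pro_\theta(E_n^c)\le Cn^{-2}$, on which
\[
e_t\le C\sqrt{\frac{\log n}{t}}\quad(1\le t\le\tau_n),\qquad \sum_{1\le t<\tau_n}e_t^2\le C\log n,
\]
and on which $S_{\tau_n}(\mle)=0$ for large $n$.
\end{lemma}

\begin{proof}
Put $\mu=e^{-K}J_*(\theta)/(m-1)$. Counting only first answers and using \eqref{ratio}, we have $I_t(\vartheta)\ge\mu t$ for $|\vartheta-\theta|\le1$ and $t\le\tau_n$. If $|S_t|<\mu t$, the function $S_t(\cdot)$ therefore has a root within $|S_t|/(\mu t)$ of $\theta$. In all cases
\begin{equation}\label{et}
e_t\le|S_t|/(\mu t).
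\end{equation}
By Azuma's inequality, $|S_t|\le K\sqrt{6t\log n}$ for all $t\le N$, except with probability at most $2Nn^{-3}$. This proves the first and last claims.

For the second claim, put $h_t=S_{t-1}/t$ and $Q=\sum_{t=2}^Nh_t^2$. Expanding the square gives
\[
\frac{S_t^2}{t}-\frac{S_{t-1}^2}{t-1}\le-h_t^2+2h_ts_t+\frac{K^2}{t}.
\]
Summing, we get $Q\le2\sum_{t=2}^Nh_ts_t+K^2(1+\log N)$. On the event in \eqref{exp}, this yields $Q\le Q/2+C\log n$. Finally, $e_{t-1}\le2|h_t|/\mu$ for $2\le t\le\tau_n$, by \eqref{et}.
\end{proof}

From now on $\ell=\lfloor\sqrt n\rfloor$. For large $n$, on $E_n$,
\begin{equation}\label{eta}
\max_{\ell\le t\le\tau_n}|\hat\theta_t-\theta|\le\eta_n:=C\sqrt{(\log n)/\ell},\qquad \eta_n\to0.
\end{equation}
By \eqref{ratio}, replacing $\theta$ by one of these estimates changes any $J_t(\cdot)$ or $I_t(\cdot)$ by a factor $1+o(1)$, uniformly on $E_n$. We use this repeatedly.

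The next lemma gives the range of the relative information $\Lambda_n:=I_{\tau_n}/(nJ^*(\theta))$.

\begin{lemma}\label{info}
Suppose that $\theta\in\Theta$ and item selection is information-maximizing. For any revision strategy, $n^{-1}\sum_{i\le n}J(\theta;\bv_i)\to J^*(\theta)$ in probability, and
\[
1-o_p(1)\le\Lambda_n\le\rho(\theta)+o_p(1).
\]
If $x\in[0,1]$ and the examinee exhausts the first $\lfloor nx\rfloor$ items and revises no other, then $\Lambda_n\to1+x(\rho(\theta)-1)$ in probability.
\end{lemma}

\begin{proof}
An item $i>\ell$ is selected at time $\tau_{i-1}\ge\ell$. By \eqref{eta} and Lemma \ref{cont}, $J(\theta;\bv_i)\to J^*(\theta)$ and $H(\theta;\bv_i)\to H^*(\theta)$ in probability, uniformly over $\ell<i\le n$. This gives the first limit and the lower bound.

By \eqref{H}, the variables
\[
J_t+H(\theta;\bv_{i_t}|A_t\setminus\{X_t\})-H(\theta;\bv_{i_t}|A_t),\qquad t\le\tau_n,
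\]
are bounded martingale differences. For a deterministic $j\le n$, sum them over the predictable set $\{t:i_t\le j\}$. The terms involving $H$ telescope within each item, so
\[
\sum_{t:\,i_t\le j}J_t=\sum_{i\le j}\big[H(\theta;\bv_i)-H(\theta;\bv_i|A^i)\big]+O_p(\sqrt n),
\]
where $A^i$ is the set of categories of item $i$ that are never chosen. The subtracted terms are nonnegative and vanish for exhausted items. The choice $j=n$ gives the upper bound. The choice $j=\lfloor nx\rfloor$, together with the first answers to the remaining items, gives the last claim.
\end{proof}

We can now show that \eqref{old} does not extend to all strategies, even horizon-free ones.

\begin{proposition}\label{fail}
Suppose that $\theta\in\Theta$ and item selection is information-maximizing. There is a horizon-free revision strategy for which
\[
\limsup_{n\to\infty}\Pro_\theta(\mle>\theta)\ge\frac12+\frac1{2\pi}\arccos\frac1{\sqrt{\rho(\theta)}}>\frac12.
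\]
\end{proposition}

\begin{proof}
The examinee considers revising only just after the first answer to an item numbered $j!$, $j\ge1$. If $S_t\le0$ at that time, all items seen so far are exhausted. Otherwise the examinee moves on.

Take $n=j!$, and let $\sigma$ be the time of the first answer to item $n$. Couple the test with one in which this last review is always carried out, ending at time $\sigma'$. At most $(m-2)(j-1)!=o(n)$ revisions precede $\sigma$. By Lemma \ref{info}, $I_\sigma/n\to J^*(\theta)$ and $I_{\sigma'}/n\to H^*(\theta)$ in probability.

A martingale array with uniformly vanishing increments is asymptotically normal if its predictable variation converges in probability to a constant \cite[Corollary 3.1]{HH}. Applied to linear combinations, this shows that $(S_\sigma,S_{\sigma'})/\sqrt n$ converges to a centered normal pair $(\zeta,\zeta')$ with correlation $\rho(\theta)^{-1/2}$. With probability tending to one, $\mle-\theta$ has the sign of $S_{\tau_n}$. Along $n=j!$, the probability in question therefore tends to $\Pro(\zeta>0)+\Pro(\zeta\le0<\zeta')$, which is the stated value.
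\end{proof}

\section{Ability estimation under arbitrary revision}

\subsection{Estimation based on a weighted score}

We follow the variance spending principle of \cite{Fisher,Hadad}, with a budget of $\nu=n-\ell$. For $t>\ell$ write $\hat J_t=J_t(\hat\theta_{t-1})$. A \emph{spending rule} is a predictable sequence of statistics
\[
0=B_\ell\le B_{\ell+1}\le\dots\le B_{\tau_n}\le\nu,
\]
such that $B_{\tau_n}>0$, and $B_t=B_{t-1}$ whenever $\hat J_t=0$. Its weights are
\[
w_t=\sqrt{(B_t-B_{t-1})/\hat J_t},\qquad \ell<t\le\tau_n,
\]
with $0/0=0$, and $w_t=0$ for all other $t$. Let $G$ be a standard normal variable independent of the test. With $D_n=\sum_tw_tJ_t(\mle)>0$, define the estimator and its reported precision by
\begin{equation}\label{est}
\tilde\theta_n=\mle+\frac1{D_n}\Big(\sum_tw_ts_t(\mle)+\sqrt{\nu-B_{\tau_n}}\;G\Big),\qquad V_n=\frac{D_n^2}{\nu}.
\end{equation}
The term involving $G$ makes up any unspent variance, a device from the proof of the martingale central limit theorem \cite{Dv,Bolt}.

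Our main rule always spends the whole budget, so its estimator does not involve $G$. Let $\hat r_t=I_t(\hat\theta_{t-1})/f_t$ be the current information per item, and put $v_t=\hat J_t/\hat r_t$. The \emph{pacing rule} is
\begin{equation}\label{pace}
B'_\ell=0,\qquad B'_t=\max\{B'_{t-1}+v_t,\ f_t-\ell\},\qquad B_t=\min\{B'_t,\nu\}.
\end{equation}
The first entry of the maximum is the right amount to spend if information keeps arriving at its present rate. The second ensures that the first answers still to come suffice to finish the budget. Since $f_{\tau_n}=n$, we have $B_{\tau_n}=\nu$.

\subsection{Asymptotic analysis}

Let $\chi_t$ be the indicator of the event that $|\hat\theta_j-\theta|\le1$ for all $\ell\le j<\min\{t,\tau_n\}$. It is predictable, and for large $n$ it equals one on $E_n$ for all $t$. We first obtain a normal approximation for every spending rule with bounded weights.

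\begin{proposition}\label{BE}
If a spending rule satisfies $\chi_tw_t\le C$ for all $t$, then for any item selection and revision strategy
\begin{equation}\label{be}
\sup_z\Big|\Pro_\theta\big(\sqrt{V_n}\,(\tilde\theta_n-\theta)\le z\big)-\Phi(z)\Big|\le\frac{C\log n}{\sqrt n}.
\end{equation}
\end{proposition}

\begin{proof}
We use the following form of Bolthausen's bound \cite{Bolt}, which is contained in \cite[Theorem 3.1]{FGL}. If finitely many martingale differences are bounded by $\epsilon\le1/2$ and their conditional variances sum to one almost surely, then the distribution function of their sum differs from $\Phi$ by at most an absolute constant times $\epsilon|\log\epsilon|$.

We may assume that $n$ is large. Put $M_n=\sum_tw_ts_t+\sqrt{\nu-B_{\tau_n}}\,G$. Since $|s_t''(\cdot)|\le K^3$,
\[
\big|s_t(\mle)+J_t(\mle)(\mle-\theta)-s_t\big|\le K^3(\mle-\theta)^2/2.
\]
Multiplying by $w_t$, summing and using Lemma \ref{conc}, we find
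\begin{equation}\label{lin}
|D_n(\tilde\theta_n-\theta)-M_n|\le C\log n\qquad\text{on }E_n.
\end{equation}

Next we compare $M_n$ with a martingale whose conditional variances sum exactly to $\nu$. Define
\[
w_t^\circ=\chi_tw_t\sqrt{\hat J_t/J_t},\qquad B^\circ=\sum_t(w_t^\circ)^2J_t,\qquad M_n^\circ=\sum_tw_t^\circ s_t+\sqrt{\nu-B^\circ}\,G,
\]
with $w_t^\circ=0$ when $w_t=0$. Here $B^\circ=\sum_t\chi_t(B_t-B_{t-1})\le\nu$, and $B^\circ=B_{\tau_n}$ on $E_n$. By \eqref{ratio}, $w_t^\circ\le C$ and $|w_t^\circ-\chi_tw_t|\le Ce_{t-1}$. Apply \eqref{exp} with $h_t=w_t^\circ-\chi_tw_t$, and then Lemma \ref{conc}. This gives
\begin{equation}\label{oracle}
|M_n-M_n^\circ|\le C\log n\qquad\text{with probability at least }1-Cn^{-2}.
\end{equation}

In $M_n^\circ$, replace $G$ by $n^{-1/2}\sum_{i\le n}\varepsilon_i$, where the $\varepsilon_i$ are independent random signs, independent of the test. Conditioning on the test and using the classical Berry--Esseen theorem, we see that the distribution function changes by at most $C/\sqrt n$. The new variable is the sum of the martingale differences $w_t^\circ s_t$, $t\le N$, followed by $\sqrt{(\nu-B^\circ)/n}\,\varepsilon_i$, $i\le n$. They are bounded by $C$, and their conditional variances sum to $\nu$.

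By the quoted bound, the distribution function of $M_n^\circ/\sqrt\nu$ is thus within $Cn^{-1/2}\log n$ of $\Phi$. Since $\sqrt{V_n}=D_n/\sqrt\nu$ and $\Phi$ is Lipschitz, \eqref{lin} and \eqref{oracle} give \eqref{be}.
\end{proof}

To compare $\tilde\theta_n$ with the MLE, we say that information accrues \emph{steadily} if
\begin{equation}\label{S}
I_{\tau_{\lfloor nx\rfloor}}/I_{\tau_n}\to x\quad\text{in probability, for every }x\in(0,1).
\end{equation}
For horizon-free strategies, \eqref{S} holds whenever $I_{\tau_n}/n$ converges in probability, because the limit is at least $J_*(\theta)>0$. Thus \eqref{S} covers the hypothesis of \cite[Theorem 4.2]{WFC15}. It also permits $I_{\tau_n}/n$ to oscillate slowly without converging.

\begin{thm}\label{main}
Let $\tilde\theta_n$ and $V_n$ be given by \eqref{est} with the pacing rule \eqref{pace}. For every $\theta\in\mathbb R$, every item selection strategy and every revision strategy, the following hold.
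\begin{enumerate}
\item[(i)] $\tilde\theta_n\to\theta$ almost surely, and \eqref{be} holds with a constant that depends only on $m$, $\bB$ and a bound for $|\theta|$. In particular, $\sqrt{V_n}\,(\tilde\theta_n-\theta)\to\cN(0,1)$.
\item[(ii)] If item selection is information-maximizing, then $\liminf_nV_n/n\ge J^*(\theta)$ almost surely.
\item[(iii)] If \eqref{S} holds, then
\[
\frac{V_n}{I_{\tau_n}(\mle)}\to1\quad\text{and}\quad\sqrt n\,(\tilde\theta_n-\mle)\to0\qquad\text{in probability}.
\]
Consequently, \eqref{old} holds under \eqref{S}.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Since $B'_{t-1}\ge f_{t-1}-\ell$, we have $0\le B_t-B_{t-1}\le\max\{v_t,f_t-f_{t-1}\}$. If $\hat J_t=0$, the response is a revision and this bound is zero. So \eqref{pace} is a spending rule, and
\begin{equation}\label{wb}
w_t^2\le\begin{cases}1/\hat r_t&\text{for a revision},\\ \max\{1/\hat r_t,\,1/\hat J_t\}&\text{for a first answer}.\end{cases}
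\end{equation}
If $\chi_t=1$, each denominator in \eqref{wb} is at least $e^{-K}J_*(\theta)$. Hence $\chi_tw_t\le C$, and Proposition \ref{BE} applies.

For large $n$, on $E_n$, the weights are bounded and $\sum_tw_t^2\hat J_t=\nu$. Therefore $D_n\ge cn$. Azuma's inequality gives $|\sum_t\chi_tw_ts_t|\le C\sqrt{n\log n}$ except with probability $2n^{-2}$. By \eqref{lin}, $|\tilde\theta_n-\theta|\le C\sqrt{(\log n)/n}$ except with probability $Cn^{-2}$. The Borel--Cantelli lemma gives strong consistency.

(ii) We work on $E_n$, where the following $o(1)$ terms are deterministic. By \eqref{ratio} and \eqref{eta}, every item $i>\ell$ satisfies $J(\vartheta;\bv_i)\ge(1-o(1))J^*(\theta)$ for $|\vartheta-\theta|\le\eta_n$. Since $\ell=o(n^{3/4})$, \eqref{wb} shows that $w_t^2\le(1+o(1))/J^*(\theta)$ whenever $f_t\ge n^{3/4}$. The other responses spend $O(n^{3/4})$ of the budget. Thus
\[
D_n\ge(1-o(1))\sqrt{J^*(\theta)}\sum_{t:\,f_t\ge n^{3/4}}w_t^2\hat J_t\ge(1-o(1))\,n\sqrt{J^*(\theta)}.
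\]
The claim follows because $\sum_n\Pro_\theta(E_n^c)<\infty$.

(iii) Put $r_n=I_{\tau_n}/n\in[c,C]$. We first show that the weights are close to $r_n^{-1/2}$. Applying \eqref{S} on increasingly fine finite grids, and using the monotonicity of $I_t$, we get
\begin{equation}\label{unif}
\max_{t\le\tau_n}|I_t-r_nf_t|=o_p(n).
\end{equation}
Since $f_t\ge t/(m-1)$, it follows that $\max_{\delta n\le t\le\tau_n}|\hat r_t-r_n|=o_p(1)$ for each $\delta\in(0,1)$. Also $v_t\le C$ on $E_n$. Set $v_t=0$ for $t\le\ell$. Letting $\delta\downarrow0$, we obtain
\begin{equation}\label{v}
\sum_{t\le\tau_n}|v_t-J_t/r_n|=o_p(n).
\end{equation}
By \eqref{unif} and \eqref{v}, the sums $U_t=\sum_{j\le t}v_j$ satisfy $\max_{t\le\tau_n}|U_t-f_t|=o_p(n)$.

The difference $R_t=B'_t-U_t$ obeys $R_\ell=0$ and $R_t=\max\{R_{t-1},f_t-\ell-U_t\}$. It is therefore nondecreasing, with $R_{\tau_n}=o_p(n)$. The difference $B'_t-B_t$ is also nondecreasing, with final value $U_{\tau_n}+R_{\tau_n}-\nu=o_p(n)$. Hence the sequence $B_t-U_t$ has total variation $o_p(n)$. Its increments are $w_t^2\hat J_t-v_t$, so \eqref{v} yields
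\begin{equation}\label{w}
\sum_t(w_t-r_n^{-1/2})^2J_t\le\sum_t|w_t^2-r_n^{-1}|\,J_t=o_p(n).
\end{equation}
By the Cauchy--Schwarz inequality, $D_n=n\sqrt{r_n}+o_p(n)$. This proves the assertion about $V_n$.

We next show that
\begin{equation}\label{M}
M_n-r_n^{-1/2}S_{\tau_n}=o_p(\sqrt n).
\end{equation}
Some care is needed because $r_n$ is not predictable. Fix $\delta\in(0,1)$, and put $q=\lceil\delta n\rceil$ and $\bar r=I_q/f_q\in[c,C]$. By \eqref{unif}, $\bar r-r_n=o_p(1)$. On $E_n$, the left side of \eqref{M} equals
\[
\sum_{t\le q}\chi_tw_ts_t-r_n^{-1/2}S_q+\sum_{t>q}(\chi_tw_t-\bar r^{-1/2})s_t+(\bar r^{-1/2}-r_n^{-1/2})(S_{\tau_n}-S_q).
\]
The first two terms have second moments at most $Cq$. The third is a martingale with predictable variation $o_p(n)$, by \eqref{w}. Stopping it just before this variation exceeds $\epsilon n$, for arbitrary $\epsilon>0$, shows that it is $o_p(\sqrt n)$. The fourth term is $o_p(1)O_p(\sqrt n)$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves \eqref{M}.

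Now \eqref{lin} and \eqref{M} give $\tilde\theta_n-\theta=S_{\tau_n}/I_{\tau_n}+o_p(n^{-1/2})$. The MLE has the same expansion, by the mean value theorem applied to $S_{\tau_n}(\mle)=0$. This proves the equivalence, and \eqref{old} follows from (i).
\end{proof}

\section{Optimal precision under arbitrary revision}

\subsection{Problem formulation}

We now ask how much of the information in revisions can be turned into precision, whenever they occur. In this section an information-maximizing item selection strategy is fixed. By Lemma \ref{info}, the relative information $\Lambda_n$ then lies asymptotically in $[1,\rho(\theta)]$.

A \emph{procedure} is a sequence of estimators $T_n$ and reported precisions $V_n\in[0,\infty)$. Both are functions of the final record and of an auxiliary random variable, which is independent of the test and whose law does not depend on $\theta$. The procedure is \emph{non-randomized} if it does not use this variable.

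A \emph{profile} is a concave, nondecreasing function $g$ on $[0,\infty)$ with $g(u)=u$ for $u\le1$. It describes how the inverse standard error should grow with the information. Let $\kappa:\Theta\to(0,\infty)$ be continuous. We say that a procedure \emph{attains $g$ at cost $\kappa$} if, for every $\theta\in\Theta$ and every revision strategy,
\begin{equation}\label{valid}
\sqrt{V_n}\,(T_n-\theta)\to\cN(0,1)
\end{equation}
and
\begin{equation}\label{prec}
\frac{V_n}{n}\ge\frac{J^*(\theta)\,g(\Lambda_n)^2}{\kappa(\theta)}-o_p(1).
\end{equation}

The main example is $g(u)=\min\{u,\sqrt u\}$. For this profile \eqref{prec} is equivalent to $V_n\ge(1-o_p(1))I_{\tau_n}/\kappa(\theta)$. Thus $\kappa$ bounds the inflation of the squared standard error relative to the one in \eqref{old}.

\subsection{Asymptotic analysis}

The next theorem identifies the smallest cost of every profile. Put
\[
\Gamma(u)=\int_0^ug'(y)^2\,dy.
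\]

\begin{thm}\label{price}
Let $g$ be a profile and $\kappa:\Theta\to(0,\infty)$ a continuous function.
\begin{enumerate}
\item[(i)] Some procedure attains $g$ at cost $\kappa$ if and only if $\kappa(\theta)\ge\Gamma(\rho(\theta))$ for all $\theta\in\Theta$.
\item[(ii)] Some non-randomized procedure attains $g$ at cost $\kappa$ if and only if $\kappa(\theta)\ge g(\rho(\theta))^2$ for all $\theta\in\Theta$. The procedure of Theorem \ref{main} then does so.
\end{enumerate}
In both cases the optimal procedure can be chosen to satisfy \eqref{be}. For $g(u)=\min\{u,\sqrt u\}$, the two optimal costs are
\[
1+\tfrac14\log\rho(\theta)\qquad\text{and}\qquad\rho(\theta).
\]
\end{thm}

\begin{proof}
\emph{Sufficiency.} In (ii), it follows from Theorem \ref{main}(i)--(ii) and the bound $\Lambda_n\le\rho(\theta)+o_p(1)$.

For (i) we use weights that decrease with the accumulated information, as in \cite{YKZ}. Put $\hat J^*=J^*(\hat\theta_\ell)$ and $\hat\rho=\rho(\hat\theta_\ell)$, and use \eqref{est} with the spending rule
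\[
B_t=\nu\,\frac{\Gamma(y_t\wedge\hat\rho)}{\Gamma(\hat\rho)},\qquad y_t=\frac1{n\hat J^*}\sum_{\ell<j\le t}\hat J_j.
\]
Let $\phi=g'\mathbf 1_{[0,\hat\rho]}$ and $\omega^2=\nu/(n\hat J^*\Gamma(\hat\rho))$. If $\hat J_t>0$, then $w_t$ equals $\omega$ times the root mean square of $\phi$ over $[y_{t-1},y_t]$. Since $0\le\phi\le1$ and $\Gamma(\hat\rho)\ge1$, we have $w_t^2\le1/\hat J^*$. So $\chi_tw_t\le C$, and Proposition \ref{BE} gives \eqref{be}.

A root mean square is at least the corresponding mean, so
\[
\sum_tw_t\hat J_t\ge\omega\,n\hat J^*\,g(y_{\tau_n}\wedge\hat\rho).
\]
It follows that
\[
\frac{V_n}n\ge(1-o_p(1))\,\frac{\hat J^*\,g(y_{\tau_n}\wedge\hat\rho)^2}{\Gamma(\hat\rho)}.
\]
By \eqref{eta} and Lemma \ref{cont}, $\hat J^*\to J^*(\theta)$, $\hat\rho\to\rho(\theta)$ and $y_{\tau_n}-\Lambda_n\to0$ in probability. Lemma \ref{info} then gives $y_{\tau_n}\wedge\hat\rho=\Lambda_n+o_p(1)$. This proves \eqref{prec} with $\kappa=\Gamma(\rho)$.

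\medskip
\emph{Necessity.} Suppose that a procedure attains $g$ at cost $\kappa$. Let $\Rv_x$ be the strategy that answers all $n$ items without revision, then exhausts items $1,\dots,\lfloor nx\rfloor$ in order, and stops. Fix an integer $L\ge1$, and for $0\le j\le L$ put
\[
t_j=n+(m-2)\lfloor nj/L\rfloor,\qquad u_j=u_j(\theta)=1+(\rho(\theta)-1)j/L.
\]
We realize the test under $\Rv_{j/L}$ as the first $t_j$ responses of a single test under $\Rv_1$, with one common auxiliary variable. Let $\cH_j$ be the $\sigma$-algebra of these responses, and let $(T^j,V^j)$ be the output of the procedure if the examinee stops at $t_j$. Suppressing $n$, write
\[
Z_j=\sqrt{V^j}\,(T^j-\theta),\qquad W_j=S_{t_j}/\sqrt n.
\]
Each $Z_j$ converges in law to $\cN(0,1)$. We have $\Exp_\theta W_j^2\le(m-1)K^2$, and Lemma \ref{info} with bounded convergence gives
\begin{equation}\label{cov}
\Exp_\theta[W_iW_j]=\Exp_\theta[I_{t_i\wedge t_j}]/n\to J^*(\theta)\,(u_i\wedge u_j).
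\end{equation}
Let $\psi(z)=\beta\tanh(z/\beta)$ with $\beta>0$. For standard normal $G$, we have $\Exp\psi(G)=0$ and $\Exp\psi(G)^2\le1$. Also $\psi'>0$, and $\Exp\psi'(G)\to1$ as $\beta\to\infty$.

\smallskip
\emph{Step 1: precision forces correlation with the score.} We integrate by parts in $\theta$, as in the proof of the van Trees inequality \cite{GL}. Under $\Rv_{j/L}$ there are finitely many records, and the probability of each has logarithmic derivative $S_{t_j}(\theta)$. For a fixed record and a fixed value of the auxiliary variable,
\[
\frac d{d\theta}\big[\Pro_\theta(\text{record})\,\psi(Z_j)\big]=\Pro_\theta(\text{record})\,\big[S_{t_j}\psi(Z_j)-\sqrt{V^j}\,\psi'(Z_j)\big].
\]
Integrate over a compact interval $\Delta\subset\Theta$, sum over records, and average over the auxiliary variable. The order of integration may be changed, since $S_{t_j}\psi(Z_j)$ is bounded and $\sqrt{V^j}\psi'(Z_j)$ is nonnegative. We obtain
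\[
\Big|\int_\Delta\Exp_\theta[W_j\psi(Z_j)]\,d\theta-\int_\Delta\Exp_\theta\big[\sqrt{V^j/n}\;\psi'(Z_j)\big]\,d\theta\Big|\le\frac{2\beta}{\sqrt n}.
\]
By \eqref{prec} and Lemma \ref{info}, $\sqrt{V^j/n}\ge\sqrt{J^*/\kappa}\,g(u_j)-o_p(1)$ at each $\theta\in\Delta$. Fatou's lemma therefore yields
\begin{equation}\label{step1}
\liminf_n\int_\Delta\Exp_\theta[W_j\psi(Z_j)]\,d\theta\ge\Exp\psi'(G)\int_\Delta\sqrt{J^*/\kappa}\;g(u_j)\,d\theta.
\end{equation}

\smallskip
\emph{Step 2: normality for all strategies forces a martingale property.} This step is an asymptotic converse to the conditional error principle of adaptive trials \cite{MS}. Fix $\theta\in\Theta$ and any sequence of events $F_n\in\cH_j$. Consider the strategy that follows $\Rv_1$ but stops at $t_j$ if $F_n$ occurs. Its standardized error is $Z_j$ on $F_n$ and $Z_L$ otherwise. Applying \eqref{valid} to this strategy and to $\Rv_1$, and subtracting, we get
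\[
\Exp_\theta\big[\mathbf 1_{F_n}(\psi(Z_j)-\psi(Z_L))\big]\to0.
\]
Let $Y_j=\Exp_\theta[\psi(Z_j)-\psi(Z_L)\mid\cH_j]$. Taking $F_n=\{Y_j>0\}$, and then its complement, shows that $\Exp_\theta|Y_j|\to0$. Since $|Y_j|\le2\beta$, also $\Exp_\theta Y_j^2\to0$. As $W_j$ is $\cH_j$-measurable and bounded in $L^2$,
\begin{equation}\label{step2}
\Exp_\theta[W_j\psi(Z_j)]-\Exp_\theta[W_j\psi(Z_L)]\to0.
\end{equation}

\smallskip
\emph{Step 3: the bound in (i).} For constants $\lambda_0,\dots,\lambda_L\ge0$, relations \eqref{cov} and \eqref{step2} and the Cauchy--Schwarz inequality give, at each $\theta\in\Theta$,
\[
\limsup_n\sum_j\lambda_j\Exp_\theta[W_j\psi(Z_j)]\le\Big(J^*(\theta)\sum_{i,j}\lambda_i\lambda_j(u_i\wedge u_j)\Big)^{1/2}.
\]
The expectations on the left are bounded uniformly in $n$ and $\theta$. We may therefore integrate over $\Delta$ by the reverse Fatou lemma and compare with \eqref{step1}. Let $\beta\to\infty$, divide by the length of $\Delta$, and shrink $\Delta$ to a point. By continuity of $J^*$, $\rho$ and $\kappa$, at every $\theta\in\Theta$,
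\begin{equation}\label{dual}
\sum_j\lambda_jg(u_j)\le\Big(\kappa(\theta)\sum_{i,j}\lambda_i\lambda_j(u_i\wedge u_j)\Big)^{1/2}.
\end{equation}

Now fix $\theta$. With $u_{-1}=0$ and $\gamma_{L+1}=0$, choose
\[
\gamma_j=\frac{g(u_j)-g(u_{j-1})}{u_j-u_{j-1}},\qquad\lambda_j=\gamma_j-\gamma_{j+1},\qquad 0\le j\le L.
\]
The $\lambda_j$ are nonnegative because $g$ is concave and nondecreasing. Summation by parts shows that both sums in \eqref{dual} equal $\sum_j\gamma_j^2(u_j-u_{j-1})$. Hence
\[
\kappa(\theta)\ge\sum_{j=0}^L\gamma_j^2(u_j-u_{j-1}).
\]
The term $j=0$ equals $1=\Gamma(1)$. Since $g'$ is bounded and monotone, the remaining terms tend to $\int_1^{\rho(\theta)}g'(y)^2dy$ as $L\to\infty$. This proves (i).

\smallskip
\emph{Step 4: the bound in (ii).} If the procedure is non-randomized, $Z_0$ is $\cH_0$-measurable. Since $\Exp_\theta|Y_0|\to0$, we then have $\Exp_\theta[\psi(Z_0)(\psi(Z_0)-\psi(Z_L))]\to0$. The second moments of $\psi(Z_0)$ and $\psi(Z_L)$ have the same limit, so $\psi(Z_L)-\psi(Z_0)\to0$ in $L^2$. Using $\Exp_\theta[W_L\mid\cH_0]=W_0$ and \eqref{cov}, we find
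\[
\Exp_\theta[W_L\psi(Z_L)]=\Exp_\theta[W_0\psi(Z_0)]+o(1)\le\sqrt{J^*(\theta)}+o(1).
\]
Compare this with \eqref{step1} for $j=L$, let $\beta\to\infty$, and shrink $\Delta$ as in Step 3. The result is $g(\rho(\theta))\le\sqrt{\kappa(\theta)}$, which proves (ii).

Finally, for $g(u)=\min\{u,\sqrt u\}$ we have $\Gamma(\rho)=1+\int_1^\rho dy/(4y)=1+\frac14\log\rho$ and $g(\rho)^2=\rho$.
\end{proof}

For example, suppose that exhausting the items doubles the information. Then the smallest variance inflation is about $1.17$ with randomization, and $2$ without it.

The lower bounds use \eqref{prec} only for the strategies $\Rv_x$, under each of which $I_{\tau_n}/n$ converges. Hence no procedure satisfying \eqref{valid} for all strategies can have $V_n/I_{\tau_n}\to1$ under every $\Rv_x$ throughout $\Theta$. For strategies that depend on $n$, condition \eqref{S} in Theorem \ref{main}(iii) therefore cannot be replaced by convergence of $I_{\tau_n}/n$, whatever estimator is used.

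\section{Conclusions}

We first showed that normal inference in a CAT with response revision requires no assumption on when or how often the examinee revises, within the rules of the test. The MLE does not have this property, but a one-step correction of it does, with an error of order $n^{-1/2}\log n$ uniformly over strategies. The correction is asymptotically negligible when information accrues steadily. Thus the normality theorem of \cite{WFC15} is recovered with no loss of precision.

We then found the exact cost of a precision guarantee that holds for all revision strategies. For the natural benchmark, the information actually collected, the cost is $1+\frac14\log\rho$. Attaining it requires a randomized score, which a testing program may find unacceptable. In that case the cost is $\rho$, and the estimator of Theorem \ref{main} is optimal.

Several questions remain. Our lower bounds concern asymptotically normal standardized errors and examinees who know the test length. They do not address conservative confidence intervals or item selection rules that anticipate revisions. We do not know whether the logarithm in \eqref{be} can be removed, and we have not studied the correction numerically for short tests. Finally, all results assume that revised answers follow the nominal response model, so they do not cover an examinee who deliberately answers incorrectly.

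\end{document}
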